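# What Does Forward Selection Fama-MacBeth Regression Select When the Linear Model Is True?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward selection of higher-order factors in economies where a linear model prices every asset and no asset has a nonlinear exposure. With many assets, the procedure reduces to a time-series regression that involves only the factors and the residual variance. When that variance moves with the factors, higher-order terms remove a non-vanishing share of the estimated pricing errors. They also beat white-noise placebos, pass cross-validation across assets, and have diverging robust $t$-statistics. With at least three base factors, every ranking of the candidates arises in some such economy, jointly with any increasing path of fit, up to arbitrary precision. For fat-tailed normal mixtures, the fitted quadratic discount factor is concave, which matches the signs of recent estimates.

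## 1 Introduction

Powers and products of a few standard factors offer an economical account of the factor zoo. Borri, Chetverikov, Liu and Tsyvinski (2025), henceforth BCLT, choose among 57 such terms by forward selection Fama-MacBeth regression (FS-FMB). Seven terms raise the adjusted cross-sectional $R^2$ of a six-factor model from 0.312 to 0.587. BCLT support this finding with $t$-tests, a white-noise placebo, and holdout samples, and they give the order of entry an economic interpretation.

These candidates have a feature that white noise lacks: they are large in volatile months. In this paper, we ask what FS-FMB does when this is their only connection to returns beyond the base factors.

We show that it estimates the inverse of the residual variance. A sample pricing error is an average of residuals weighted by the stochastic discount factor (SDF). Its square is smaller, on average, when the SDF puts less weight on noisy months. Higher-order terms allow the second pass to do this, and they do it for all assets at once.

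We obtain three sets of results. First, FS-FMB is equivalent to forward selection in a time-series regression in which average returns do not appear (Theorem 1). The resulting fit passes the placebo, the asset holdout, and robust $t$-tests, but it fails to forecast future alphas (Theorem 2).

Second, we find the shape of the fitted SDF (Theorem 3). As the degree grows, it converges to the weights of the weighted least squares estimator of alpha. For normal variance mixtures, the fitted quadratic term is a negative multiple of the squared Mahalanobis distance. All three quadratic terms selected by BCLT have the signs that this implies.

Third, the linear model places no restriction on the output of forward selection (Theorem 4). Any ranking of the candidates, together with any increasing path of fit, is produced by an arbitrage-free linear economy. Any direction of the loadings can be produced even with the observed distribution of the factors held fixed.

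The paper contributes to the literature on useless factors. In Kan and Zhang (1999), a factor independent of returns appears priced because the model is misspecified. Gospodinov, Kan and Robotti (2014) show that misspecification-robust $t$-tests restore size control for such factors. Kleibergen and Zhan (2015) trace a spurious $R^2$ to a strong factor structure in the residuals. Our effect needs neither misspecification nor omitted factors, and it survives robust standard errors.

The closest many-asset analysis is Anatolyev and Mikusheva (2022). They allow heteroskedasticity, but their Assumption ERRORS(iii) requires the covariance between the factors and the average squared residual to be negligible. We treat the case that this excludes. That case is natural for squared factors, given the common component in idiosyncratic volatility (Herskovic et al., 2016).

Our paper also relates to the literature on many weak moments. Han and Phillips (2006) showed that with many uninformative moments, GMM is drawn toward the parameter that minimizes their variance; see also Bekker (1994). Theorem 1 is a version of their principle for two-pass regressions, uniform over selected models. To our knowledge, its consequences for higher-order factors and the characterization of attainable rankings are new.

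Section 2 presents the model and the limit theory. Section 3 studies the attainable loadings and rankings. Section 4 treats a bounded number of assets. The appendices contain all proofs.

## 2 Methodology

**Notation.** We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. Bars denote time averages. We write $A\lesssim_P B$ if $A/B$ is bounded in probability, and "w.p.a.1" for "with probability approaching one."

### 2.1 Model

Let $r_t\in\mathbb R^N$ be excess returns and let $f_t\in\mathbb R^K$ be traded base factors, with $K$ fixed. Let $h_t\in\mathbb R^p$ be the candidates. In the leading case, these are monomials in $f_t$. Returns satisfy

$$r_t=\alpha+\beta f_t+\sigma_te_t,\qquad t\in[T],\tag{1}$$

where $\sigma_t>0$ is a scalar. Let $\mathcal F$ be the sigma-algebra generated by the whole path of $(f_t,h_t,\sigma_t)$.

**Assumption 1 (Residuals).** *Given $\mathcal F$, the vectors $e_t$ are independent with mean zero. For a non-random $\delta\to0$ and all $t$,*

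$$\|\mathrm{Var}(e_t\mid\mathcal F)\|\le\delta N,\qquad \mathrm E\big[\,\big|\|e_t\|^2/N-1\big|\;\big|\;\mathcal F\big]\le\sqrt\delta .$$

Thus $\sigma_t^2$ is approximately the average residual variance in month $t$, and there is no strong omitted factor. If the coordinates of $e_t$ are independent with unit variances and bounded fourth moments, $\delta$ is of order $1/N$.

**Assumption 2 (Strong Base Factors).** *For $B=(\mathbf 1_N,\beta)$, the smallest eigenvalue of $B^\top B/N$ is bounded away from zero.*

We call (1) with $\alpha=0$ a *linear economy*. In a linear economy, the base factors price all assets and the candidates add nothing.

### 2.2 Estimation

For $S\subset[p]$, regress $\bar r$ on a constant and on the sample covariances $\hat C_f$ and $\hat C_S$ of returns with $f_t$ and $h_{t,S}$. Let $\hat\psi(S)$ be the coefficients on $\hat C_S$. As in BCLT, loadings enter the SDF with a minus sign. Let $\mathrm{RSS}(S)$ be the residual sum of squares and let

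$$\hat\rho(S)=1-\frac{\mathrm{RSS}(S)}{\mathrm{RSS}(\emptyset)}=\frac{R^2(S)-R^2(\emptyset)}{1-R^2(\emptyset)}$$

be the share of the linear model's squared pricing errors that $S$ removes. In BCLT, this share is about 0.40. FS-FMB starts from $S=\emptyset$ and, for a given number of steps, adds the candidate that maximizes $\hat\rho$.

We now define a second regression. Let $\hat\Sigma$ be the sample covariance matrix of $f_t$, and let $\hat m^0_t=1-\bar f^\top\hat\Sigma^{-1}(f_t-\bar f)$ be the sample linear SDF. Let $\hat u_t$ be the residual from the time-series regression of $h_t$ on $(1,f_t)$. For $x,y\in\mathbb R^T$, put $\langle x,y\rangle_\sigma=T^{-1}\sum_t\sigma_t^2x_ty_t$. Define

$$V_T(S)=\min_\psi\|\hat m^0-\psi^\top\hat u_S\|_\sigma^2,\qquad \rho_T(S)=1-\frac{V_T(S)}{V_T(\emptyset)},\tag{2}$$

and let $\psi_T(S)$ be the minimizer. We call (2) the *volatility regression*.

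### 2.3 Asymptotic Theory

Define

$$\eta^2=\frac1{T^2}\sum_t\sigma_t^2\|\hat\Sigma^{-1}(f_t-\bar f)\|^2,\qquad \chi^2=\frac{T\|\alpha\|^2}{NV_T(\emptyset)}.$$

Here $\eta$ is the standard error of a typical asset's betas, and $\chi$ is the size of the true alphas relative to their standard errors.

**Theorem 1 (Equivalence).** *Let Assumptions 1 and 2 hold, and let the sample covariance matrix of $(f_t,h_{t,S})$ be non-singular for all $|S|\le s$. Put $\omega=\eta+p\sqrt\delta$. If the $e_t$ are Gaussian given $\mathcal F$, one may instead put $\omega=\eta+\sqrt{\delta s\log(2p)}$. If $\omega(1+\chi)\to_P0$, then uniformly over $|S|\le s$,*

$$\frac{\|(\hat\psi(S)-\psi_T(S))^\top\hat u_S\|_\sigma}{\sqrt{V_T(\emptyset)}}+\left|\frac TN\cdot\frac{\mathrm{RSS}(\emptyset)-\mathrm{RSS}(S)}{V_T(\emptyset)}-\rho_T(S)\right|\lesssim_P\omega(1+\chi).$$

*If $\alpha=0$, then also $\max_{|S|\le s}|\hat\rho(S)-\rho_T(S)|\lesssim_P\omega$.*

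**Remark 1 (Scope).** The theorem needs no stationarity and no moments of the candidates. In the Gaussian case, $p$ may be much larger than $N$ and $T$. The theorem also allows $\chi\to\infty$ slowly. Hence, even when true alphas dominate their sampling errors, the loadings and the ranking can be determined by volatility alone. ∎

To obtain deterministic limits, let $g_t=(1,f_t^\top,h_t^\top)^\top$.

**Assumption 3 (Stationarity).** *The process $(f_t,h_t,\sigma_t)$ is stationary and ergodic, and its law does not vary with $N$ or $T$. Also, $\mathrm E[(1+\sigma_t^2)\|g_t\|^2]<\infty$ and $\mathrm E[g_tg_t^\top]$ is non-singular.*

Let $m^0_t$ and $u_t$ be the population versions of $\hat m^0_t$ and $\hat u_t$. Define

$$V(S)=\min_\psi\mathrm E[\sigma_t^2(m_t^0-\psi^\top u_{t,S})^2],\qquad\rho(S)=1-\frac{V(S)}{V(\emptyset)},$$

and let $\psi(S)$ be the minimizer. Then $\rho(S)>0$ if and only if $\mathrm E[\sigma_t^2m_t^0u_{t,S}]\ne0$.

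We consider two standard errors for $\hat\psi_j(S)$. Each is $T^{-1/2}$ times the sample standard deviation of a series.

The first is the misspecification-robust sandwich; see Kan, Robotti and Shanken (2013). Let $\hat D=(\mathbf 1_N,\hat C_f,\hat C_S)$, let $\hat\lambda$ and $\hat\zeta$ be the second-pass coefficients and residuals, and let $\hat v_t$ stack $0$, $f_t-\bar f$ and $h_{t,S}-\bar h_S$. The series is the relevant coordinate of

$$\hat\phi_t=(\hat D^\top\hat D)^{-1}\big\{\hat D^\top(r_t-\bar r)(1-\hat\lambda^\top\hat v_t)+\hat v_t\,\hat\zeta^\top(r_t-\bar r)\big\}.$$

The second is the plug-in formula of BCLT. Its series is $\hat z_t(1-\hat\lambda^\top\hat v_t)/\overline{\hat z^2}$, where $\hat z_t$ is the least-squares residual of $h_{t,j}$ on the other coordinates of $g_t$.

**Theorem 2 (Spurious Pricing).** *Let Assumptions 1–3 hold with $\alpha=0$, and let $N,T\to\infty$ at arbitrary relative rates. Then the following hold for every $S\subset[p]$.*

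*(i) (Selection.) $\hat\psi(S)\to_P\psi(S)$ and $\hat\rho(S)\to_P\rho(S)$. If forward selection applied to $\rho$ has no ties, FS-FMB returns the same ordered list w.p.a.1.*

*(ii) (Significance.) Both standard errors converge to zero in probability. Hence both $t$-statistics diverge whenever $\psi_j(S)\neq0$.*

*(iii) (Placebo.) If the candidates are replaced by white noise independent of everything else, then $\hat\rho(S)\to_P0$.*

*(iv) (New assets.) Let $N'$ other assets satisfy (1) and Assumption 1 with the same $(f_t,\sigma_t)$, zero alphas, and $\|\beta'\|^2=O(N')$. Price them with the coefficients estimated on the first $N$ assets. The share of the linear model's squared errors that $S$ removes converges in probability to $\rho(S)$.*

*(v) (New months.) Let $\hat\alpha'$ be the time-series alphas of the linear model in months $T+1,\dots,2T$, and let $X_S=T^{-1}\sum_{t\le T}r_t\hat u_{t,S}^\top$. Then*

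$$\|\hat\alpha'-X_S\hat\psi(S)\|^2/\|\hat\alpha'\|^2\to_P1+\rho(S).$$

**Remark 2 (Interpretation).** Theorem 2 does not contradict the theorems of BCLT. In a linear economy, every $m^0_t-\psi^\top u_t$ prices all assets, so their identification condition (Assumption 4) fails. The point is that the estimator does not look unidentified. It settles at a nonzero value, and the checks in (ii)–(iv) confirm that value. Debiasing amounts to enlarging $S$, so it only replaces $\psi_j(S)$ by the limit for the larger set.

The theorem concerns the share $\hat\rho$. If expected returns differ across assets by fixed amounts, then $R^2(\emptyset)\to1$ and the absolute gain in $R^2$ vanishes. The absolute gain is substantial when sampling error accounts for much of the dispersion of average returns. ∎

## 3 Loadings and Rankings in Linear Economies

In this section, the candidates are distinct monomials in $f_t$ of degree at least two. The limits then depend on volatility only through $w(f)=\mathrm E[\sigma_t^2\mid f_t=f]$.

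### 3.1 The Fitted Discount Factor

**Theorem 3 (Shape of the Limit).**

*(i) Let $x_t=(1,f_t^\top)^\top$ and $\iota=(1,0,\dots,0)^\top$. Suppose that $f_t$ has a positive density and all moments, that $A=\mathrm E[x_tx_t^\top/w(f_t)]$ is finite, and that $\mathrm E[\sigma_t^2e^{c\|f_t\|}]<\infty$ for some $c>0$. Let $S_D$ contain all monomials of degrees $2,\dots,D$. As $D\to\infty$,*

$$m_t^0-\psi(S_D)^\top u_{t,S_D}\to m_t^*=\frac{\iota^\top A^{-1}x_t}{w(f_t)}$$

*in $\sigma_t^2$-weighted mean square, and $\rho(S_D)\uparrow1-\iota^\top A^{-1}\iota/V(\emptyset)$. This limit is zero if and only if $w$ is constant.*

*(ii) Suppose that $f_t=\mu+\sigma_t\Sigma^{1/2}z_t$, where $z_t$ is standard normal and independent of $\sigma_t$. Let $\mathrm E\sigma_t^2=1$, $\kappa_2=\mathrm E\sigma_t^4$ and $\kappa_3=\mathrm E\sigma_t^6<\infty$. Let $S$ contain all quadratic monomials in $k$ of the base factors, and let $Q_t$ be the squared Mahalanobis distance of these $k$ factors from their mean. Then*

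$$\psi(S)^\top u_{t,S}=c_k(Q_t-k),\qquad c_k=\frac{\kappa_2-1}{(k+2)\kappa_3-2k\kappa_2+k},\qquad\rho(S)=\frac{c_kk(\kappa_2-1)}{1+\kappa_2\,\mu^\top\Sigma^{-1}\mu}.$$

*Here $c_k>0$ unless $\sigma_t$ is constant.*

In part (i), $V(\emptyset)$ and $\iota^\top A^{-1}\iota$ are the asymptotic variances of the ordinary and weighted least squares estimators of a typical alpha. The apparent pricing gain is therefore the efficiency gain from weighting.

To gauge part (ii), let $\sigma_t^2$ equal 0.6 with probability 0.9 and 4.6 otherwise, so that the factors have kurtosis 7.3. With $k=6$ and $\mu=0$, we obtain $\rho(S)=0.22$.

**Remark 3 (Comparison with the Estimates of BCLT).** Preference-based models call for an SDF that is convex in the market return (Harvey and Siddique, 2000; Dittmar, 2002). Part (ii) gives a concave one. For two positively correlated factors, it implies positive loadings on the squares and a negative loading on the product.

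The quadratic terms in Table 3 of BCLT are the squared market, squared SMB, and their product, with loadings $1.637$, $1.158$ and $-1.404$. Under the sign convention of their equation (1), all three signs agree with part (ii).

This is suggestive only. Their model also has cubic terms, and we have not analyzed their data. Their time-split $R^2$ for average returns also rises from 0.089 to 0.158, which our results do not explain. A direct check is to run (2) with $\sigma_t^2$ replaced by the average squared first-pass residual and to compare the two rankings. ∎

### 3.2 Attainable Output

We next ask whether any output of FS-FMB is incompatible with a linear economy. In each economy below, $f_t$ is i.i.d. and $\sigma_t^2=w(f_t)$. Theorem 2 applies with any $\beta$ and $e_t$ that satisfy Assumptions 1 and 2.

**Theorem 4 (Every Output Is Attainable).** *Number the $p$ monomials in any order. In (i) and (ii), fix a finitely supported law of $f_t$, such as an empirical distribution, with $\mathrm E[g_tg_t^\top]$ non-singular and $m^0_t\neq0$ on the support.*

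*(i) For every $b\in\mathbb R^p\setminus\{0\}$ and $\rho\in(0,1)$, there are $w>0$ and $\tau>0$ such that $\psi(S)=\tau b_S$ and $\rho(S)=\rho$ for all $S\supset\mathrm{supp}(b)$.*

*(ii) For every sign pattern, there is a $w$, arbitrarily close to one, such that forward selection picks $1,2,\dots,p$ in this order, without ties, and $\psi([p])$ has these signs.*

*(iii) Let $K\ge3$, $0<\rho_1<\dots<\rho_p<1$ and $\tau>0$. There are a finitely supported law of $f_t$ with $m_t^0>0$ and a function $w>0$ such that forward selection picks $1,2,\dots,p$ in this order, without ties, and*

$$|\rho([k])-\rho_k|<\tau\quad\text{for all }k\in[p].$$

**Remark 4 (Relation to Literature).** Part (iii) is in the spirit of Greenbaum, Pták and Strakoš (1996), who show that any nonincreasing convergence curve is possible for GMRES. Its analogue for freely chosen regressors is easy. The difficulty here is that the regressors are prescribed monomials in as few as three variables, while $p$ is arbitrary, so their Gram matrix is heavily constrained. The construction uses rare months with very high residual variance and is not a calibration. Part (ii) shows that arbitrary rankings already arise under mild heteroskedasticity. ∎

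## 4 Additional Results

Residuals of sorted portfolios can be strongly correlated, contrary to Assumption 1. The next result shows that the effect is then centered at the same place.

**Theorem 5 (Bounded Cross-Sections).** *Let Assumption 3 hold with $\alpha=0$. Fix $S$ and $N>K+1+|S|$, and let $B$ have full column rank. Let the $e_t$ be i.i.d., independent of $\mathcal F$, with mean zero and any non-singular covariance matrix $\Omega$. As $T\to\infty$, $(\hat\psi(S),\hat\rho(S))$ converges in distribution. The limit of $\hat\psi(S)$ is symmetric about $\psi(S)$. The limit of $\hat\rho(S)$ is at least $\rho(S)$ with probability at least one half.*

## Appendix A. Proof of Theorem 1

Let $\hat\alpha$ and $\hat\beta$ be the time-series estimates in the linear model, and let $\hat B=(\mathbf 1_N,\hat\beta)$. Let $M$ and $\hat M$ be the projections onto the orthogonal complements of the columns of $B$ and $\hat B$. For $x\in\mathbb R^T$, put

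$$Jx=(NT)^{-1/2}\sum_t\sigma_tx_te_t.$$

We first show that $J$ is nearly an isometry.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $\mathcal L_1,\dots,\mathcal L_n$ be $\mathcal F$-measurable subspaces of $\mathbb R^T$ of dimension at most $d$. Put $\omega'=\eta+d\sqrt\delta$ if $n=1$, or $\omega'=\eta+\sqrt{\delta(d+\log n)}$ in the Gaussian case, and suppose that $\omega'\to_P0$. Then, for $\Pi\in\{I,\hat M\}$, uniformly over $l$ and over $x,y\in\mathcal L_l$ with $\|x\|_\sigma=\|y\|_\sigma=1$,*

$$|(Jx)^\top\Pi Jy-\langle x,y\rangle_\sigma|\lesssim_P\omega',\qquad|\alpha^\top\Pi Jx|\lesssim_P\omega'\|\alpha\|.$$

*Proof.* We condition on $\mathcal F$ and first take $\Pi\in\{I,M\}$.

Let $n=1$. In an orthonormal basis of $\mathcal L_1$, the map $J$ has matrix $N^{-1/2}\sum_te_tc_t^\top$, where $\sum_tc_tc_t^\top=I$. Therefore

$$J^\top J-I=\sum_tc_tc_t^\top\Big(\frac{\|e_t\|^2}N-1\Big)+\sum_{t<t'}(c_tc_{t'}^\top+c_{t'}c_t^\top)\frac{e_t^\top e_{t'}}N .$$

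The first sum has expected norm at most $d\sqrt\delta$. The terms of the second sum are uncorrelated, and

$$\mathrm E(e_t^\top e_{t'}/N)^2\le\delta(1+\sqrt\delta)\le2\delta.\tag{3}$$

So its expected squared Frobenius norm is at most $4d^2\delta$. Next, $a^\top Jx$ has variance at most $\delta$ for all fixed unit vectors $a$ and $x$. Hence $\mathrm E\|(I-M)J\|^2\le(K+1)d\delta$ and $\mathrm E\|\alpha^\top\Pi J\|^2\le d\delta\|\alpha\|^2$. Markov's inequality gives both bounds.

In the Gaussian case, $\Pi Jx\sim N(0,\Lambda)$ for a fixed unit $x$, where $\|\Lambda\|\le\delta$ and $|\mathrm{tr}\Lambda-1|\le\sqrt\delta+(K+1)\delta$. By Laurent and Massart (2000, Lemma 1),

$$\big|\|\Pi Jx\|^2-\mathrm{tr}\Lambda\big|\le2\sqrt{z\,\mathrm{tr}\Lambda^2}+2z\|\Lambda\|$$

with probability at least $1-2e^{-z}$. Also, $|\alpha^\top\Pi Jx|\le\|\alpha\|\sqrt{2\delta z}$ with probability at least $1-2e^{-z}$. Take a union bound over $1/4$-nets of the $n$ unit spheres, each of size at most $9^d$, with $z$ a large multiple of $d+\log n$. The norm of a quadratic or linear form is at most twice its maximum on such a net, so both bounds follow.

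Finally, $\mathrm E\|\hat\beta-\beta\|^2\le2N\eta^2$. Hence $\hat B$ has full rank w.p.a.1, and $\|\hat M-M\|\le\|\hat B-B\|/\lambda_{\min}^{1/2}(B^\top B)\lesssim_P\eta$. This extends the bounds to $\Pi=\hat M$. ∎

*Proof of Theorem 1.* The series $\hat m^0_t$ has sample mean one and is orthogonal to $f_t$. The series $\hat u_t$ is orthogonal to $(1,f_t)$. Hence

$$\hat\alpha-X_S\psi=\frac1T\sum_tr_t(\hat m_t^0-\psi^\top\hat u_{t,S})=\alpha+\sqrt{N/T}\,J(\hat m^0-\psi^\top\hat u_S).\tag{4}$$

The differences $\bar r-\hat\alpha$ and $\hat C_S-X_S$ lie in the column space of $\hat\beta$, which equals that of $\hat C_f$. Put $\tilde\alpha=\sqrt{T/N}\hat M\alpha$. By the Frisch-Waugh-Lovell theorem, $\hat\psi(S)$ minimizes

$$\|\tilde\alpha+\hat MJ(\hat m^0-\psi^\top\hat u_S)\|^2,$$

and the minimum is $(T/N)\mathrm{RSS}(S)$.

Apply Lemma 1 to the span of $\hat m^0$ and all the $\hat u_j$. In the Gaussian case, apply it instead to the at most $p^s$ spans of $\hat m^0$ and $s$ of the $\hat u_j$. Write $q=\psi_T(S)^\top\hat u_S$, $\hat q=\hat\psi(S)^\top\hat u_S$ and $x=\hat q-q$. The normal equations give

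$$\|\hat MJx\|^2=(Jx)^\top\hat MJ(\hat m^0-q)+(Jx)^\top\tilde\alpha .$$

We have $\langle x,\hat m^0-q\rangle_\sigma=0$ and $\|\hat m^0-q\|_\sigma^2\le V_T(\emptyset)$. Lemma 1 thus yields $\|x\|_\sigma\lesssim_P\omega(1+\chi)\sqrt{V_T(\emptyset)}$ uniformly in $S$, which bounds the first term.

For the second term, note that

$$(T/N)\{\mathrm{RSS}(\emptyset)-\mathrm{RSS}(S)\}=\|\hat MJ\hat q\|^2=(1+O_P(\omega))\|\hat q\|_\sigma^2,$$

while $\|q\|_\sigma^2=\rho_T(S)V_T(\emptyset)$. Combine this with the bound on $x$. If $\alpha=0$, then $(T/N)\mathrm{RSS}(\emptyset)=(1+O_P(\omega))V_T(\emptyset)$, which gives the last claim. ∎

## Appendix B. Proof of Theorem 2

Let $\hat\varepsilon_t=r_t-\hat\alpha-\hat\beta f_t$. The maximum of $T$ identically distributed integrable variables is $o_P(T)$. Assumption 3 therefore implies

$$T^{-2}\sum_t\|g_t\|^4\to_P0.\tag{5}$$

**Lemma 2.** *Under the conditions of Theorem 2, $\big\|(NT)^{-1}\sum_t\|g_t\|^2\hat\varepsilon_t\hat\varepsilon_t^\top\big\|\to_P0$.*

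*Proof.* Uniformly in $t$, we have $\|\hat\varepsilon_t-\sigma_te_t\|^2\lesssim_P(N/T)\|g_t\|^2$. By (5), we may replace $\hat\varepsilon_t$ by $\sigma_te_t$.

Put $\pi_t=\sigma_t^2\|g_t\|^2/T$, so that $\sum_t\pi_t\lesssim_P1$ and $\max_t\pi_t\to_P0$. The norm in question equals that of the $T\times T$ matrix with entries $\sqrt{\pi_t\pi_{t'}}\,e_t^\top e_{t'}/N$. Its diagonal entries are at most

$$\max_t\pi_t+\sum_t\pi_t\big|\|e_t\|^2/N-1\big|=o_P(1).$$

By (3), the conditional expected squared Frobenius norm of its off-diagonal part is at most $2\delta(\sum_t\pi_t)^2$. ∎

*Proof of Theorem 2.* (i) By the ergodic theorem, $\eta\lesssim_PT^{-1/2}$, $V_T(S)\to_PV(S)$ and $\psi_T(S)\to_P\psi(S)$. The weighted Gram matrix of $\hat u$ has a non-singular limit. Apply Theorem 1 and note that there are finitely many sets $S$.

(ii) By (4) and Lemma 1, $\|X_S\|$, $\|\hat\alpha\|$ and $\|\hat\zeta\|$ are all $\lesssim_P\sqrt{N/T}$, and $\|(X_S^\top\hat MX_S)^{-1}\|\lesssim_PT/N$. Together with Assumption 2, this shows that $\hat\lambda$ is bounded in probability. So is the matrix $\hat\Theta$ of coefficients in the regression of $\hat C_S$ on $(\mathbf 1_N,\hat C_f)$.

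We have $\hat M(r_t-\bar r)=\hat M\hat\varepsilon_t$ and $\hat M\hat\zeta=\hat\zeta$. By partitioned inversion, the $S$-block of $\hat\phi_t$ is

$$(X_S^\top\hat MX_S)^{-1}\big\{X_S^\top\hat M\hat\varepsilon_t(1-\hat\lambda^\top\hat v_t)+(-\hat\Theta^\top,I)\hat v_t\,\hat\zeta^\top\hat\varepsilon_t\big\}.$$

Hence the first squared standard error is at most

$$\frac1{T^2}\sum_t\hat\phi_{t,j}^2\lesssim_P\frac1{T^2}\cdot\frac{T^2}{N^2}\cdot\frac NT\,\Big\|\sum_t\|g_t\|^2\hat\varepsilon_t\hat\varepsilon_t^\top\Big\|,$$

which vanishes by Lemma 2. The series defining the second standard error is $\lesssim_P\|g_t\|^2$ uniformly in $t$, so (5) applies.

(iii) Here $u_t=h_t-\mathrm Eh_t$ is independent of $\sigma_t^2m_t^0$. Thus $\rho(S)=0$, and (i) applies.

(iv) Put $\hat m=\hat m^0-\hat\psi(S)^\top\hat u_S$, and let primes denote the new assets. The two vectors of pricing errors are

$$\sqrt{N/T}\,J\hat m-\hat B\hat\theta\qquad\text{and}\qquad\sqrt{N'/T}\,J'\hat m-\hat B'\hat\theta .$$

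The same $\hat\theta$ appears in both, because the change of regressors in Appendix A depends only on the factor data. By Lemma 1,

$$(T/N)\|\hat B\hat\theta\|^2=\|J\hat m\|^2-\|\hat MJ\hat m\|^2\to_P0,$$

so $\sqrt T\hat\theta\to_P0$. Thus $T/N'$ times the holdout sum of squares equals $\|J'\hat m\|^2+o_P(1)$, which converges to $V(S)$ by Lemma 1. The same argument applies to $S=\emptyset$.

(v) Extend the $\hat u_j$ by zeros to months $T+1,\dots,2T$. Extend the linear SDF of the second sample by zeros to months $1,\dots,T$. The supports are disjoint, so Lemma 1 applied to all $2T$ months gives $(T/N)X_S^\top\hat\alpha'\to_P0$. It also gives $(T/N)\|\hat\alpha'\|^2\to_PV(\emptyset)$ and $(T/N)\|X_S\hat\psi(S)\|^2\to_P\rho(S)V(\emptyset)$. ∎

## Appendix C. Proof of Theorem 3

(i) The functions $m^0-\psi^\top u_{S_D}$ are exactly the polynomials $m$ of degree at most $D$ with $\mathrm E[mx]=\iota$. The function $m^*$ also satisfies this constraint. For any $m$ that satisfies it, $\mathrm E[wm^*m]=\iota^\top A^{-1}\iota$, and so

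$$\mathrm E[wm^2]=\iota^\top A^{-1}\iota+\mathrm E[w(m-m^*)^2].\tag{6}$$

Polynomials are dense in $L^2$ of any finite measure with an exponential moment. Take polynomials $m_n$ with $\mathrm E[w(m_n-m^*)^2]\to0$. Since $A$ is finite, the Cauchy-Schwarz inequality gives $\mathrm E[m_nx]\to\iota$. Adding affine functions with vanishing coefficients makes the constraint exact. Both limits now follow from (6).

The limit of $\rho$ is zero if and only if $m^0=m^*$, which holds when $w$ is constant. Conversely, if $m^0=m^*$, then $wm^0=\ell$ almost surely for an affine function $\ell$. Thus $\ell m^0\ge0$ on all of $\mathbb R^K$. Two nonzero affine functions with a nonnegative product are proportional, so $w$ is constant.

(ii) Let $y$ be the standardized vector of the $k$ factors, so that $Q=\|y\|^2$. By symmetry, $u_S$ spans the functions $y^\top Gy-\mathrm{tr}\,G$ with $G$ symmetric. These are even in $z_t$, while $m^0-1$ is odd. By rotation invariance,

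$$\mathrm E\big[\sigma^2\{m^0-c(Q-k)\}(y^\top Gy-\mathrm{tr}\,G)\big]=\frac{\mathrm{tr}\,G}k\,\mathrm E\big[\sigma^2\{1-c(Q-k)\}(Q-k)\big].$$

Moreover,

$$\mathrm E[\sigma^2(Q-k)]=k(\kappa_2-1),\qquad\mathrm E[\sigma^2(Q-k)^2]=k\{(k+2)\kappa_3-2k\kappa_2+k\}.$$

So the normal equations hold at $c=c_k$, and $V(\emptyset)-V(S)=c_kk(\kappa_2-1)$. Finally, $V(\emptyset)=1+\kappa_2\mu^\top\Sigma^{-1}\mu$. ∎

## Appendix D. Proof of Theorem 4

We use the following elementary fact.

**(F)** Let a linear space of polynomials have dimension at most $n$. For all $n$-tuples of points outside a proper algebraic set, no nonzero member of the space vanishes at all $n$ points.

The next lemma contains the main construction.

**Lemma 3.** *Let $p$ be even. Let $u_1,\dots,u_p$ be linearly independent polynomials on $\mathbb R^K$ that vanish at $0$, and suppose that any three or fewer of their gradients at $0$ are linearly independent. Let $y$ be a polynomial with $y(0)=1$. Fix $0=\rho_0<\rho_1<\dots<\rho_p<1$ and $\tau>0$, and put $\Delta_k=\rho_k-\rho_{k-1}$.*

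*Given points $x_1,\dots,x_p$, let $\nu$ put mass $\Delta_k$ at $x_k$ and mass $1-\rho_p$ at $0$. Define*

$$W(S)=\min_{q\in\mathrm{span}(u_S)}\int(y-q)^2d\nu.$$

*Then the points can be chosen, arbitrarily close to $0$, so that the $u_j$ are linearly independent in $L^2(\nu)$ and*

$$|W([l])-(1-\rho_l)|<\tau\quad\text{for }0\le l\le p,\tag{7}$$

$$W([l])<W([l-1]\cup\{j\})\quad\text{for }1\le l<j\le p.\tag{8}$$

*Proof.* We start with all points at $0$ and move them two at a time. Each pair decides one step and leaves the next step exactly tied. The following pair, moved by much less, breaks that tie.

We show by induction on even $k$ that there is a configuration with $x_l=0$ for $l>k$ and the following properties.

- **(a)** For $1\le l\le k$ and $j\ge l$, the functions $u_1,\dots,u_{l-1},u_j$ are linearly independent in $L^2(\nu)$. Also, (7) holds for $l\le k$ and (8) holds for $l<k$.

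By (a), for each $j\ge k$ a unique $I_j\in\mathrm{span}(u_{[k-1]\cup\{j\}})$ agrees with $y$ at $x_1,\dots,x_k$. For $j>k$, let $q_j$ be $u_j$ minus its interpolant at these points from $\mathrm{span}(u_{[k]})$. Put $\gamma_j=\nabla q_j(0)$.

- **(b)** The open cone $\mathcal C=\{d:\nabla(I_k-I_j)(0)^\top d>0\text{ for all }j>k\}$ is nonempty.
- **(c)** Any three or fewer of the $\gamma_j$, $j>k$, are linearly independent.

For $k=0$, set $I_0=0$ and $\mathcal C=\mathbb R^K$. The properties then hold by assumption. Now suppose that they hold for an even $k<p$, and write $a=k+1$ and $b=k+2$.

*Step 1: directions.* Choose $d\in\mathcal C$ with $\gamma_a^\top d\ne0$. By (c), there is a $d'$ with $\gamma_a^\top d'=0$ and $\gamma_b^\top d'=1$. There is also an $n_0$ orthogonal to $\gamma_a$ and $\gamma_b$ but to no $\gamma_j$ with $j>b$. Put $n=n_0+\theta d'$, so that $\gamma_a^\top n=0$. For small $\theta>0$, we have $\gamma_j^\top n\ne0$ for all $j\ge b$, and

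$$\frac{\gamma_b^\top d'}{\gamma_b^\top n}=\frac1\theta>\frac{\gamma_j^\top d'}{\gamma_j^\top n}\quad\text{for all }j>b.\tag{9}$$

Fix such a $\theta$. For $L>0$, put $d_a=(d-Ln)/\Delta_a$ and $d_b=Ln/\Delta_b$, so that $\Delta_ad_a+\Delta_bd_b=d$. Define

$$G_j=\frac{(\gamma_j^\top d)^2}{\Delta_a(\gamma_j^\top d_a)^2+\Delta_b(\gamma_j^\top d_b)^2},\qquad j\ge a.$$

Then $G_a=\Delta_a$, while $G_j\to0$ as $L\to\infty$ for $j\ge b$. Fix $L$ so that $G_j<\Delta_a$ for all $j\ge b$. We set $x_a=\epsilon d_a$ and $x_b=\epsilon d_b$, and take $\epsilon>0$ small.

*Step 2: selection steps up to $k$.* The value $W(S)$ is smooth in the points wherever $u_S$ is linearly independent in $L^2(\nu)$. Thus (a) survives for small $\epsilon$.

Let $k>0$. At $\epsilon=0$, we have $W([k-1]\cup\{j\})=1-\rho_k$ for all $j\ge k$, with minimizer $I_j$. Since $(y-I_j)(0)=1$, the envelope theorem shows that the derivative in $\epsilon$ is $2\nabla(y-I_j)(0)^\top d$. Because $d\in\mathcal C$, this is strictly smallest at $j=k$. Hence (8) holds for $l=k$ and small $\epsilon$.

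*Step 3: selection step $a$.* View functions as vectors of their values at $x_1,\dots,x_p,0$. As $\epsilon\to0$, the vectors $u_1,\dots,u_k$ converge to a basis of the vectors supported on the first $k$ coordinates. The vector $q_j/\epsilon$ converges to the nonzero vector with entries $\gamma_j^\top d_a$ and $\gamma_j^\top d_b$ in coordinates $a$ and $b$, and zeros elsewhere. All coordinates of $y$ after the $k$th converge to one. Therefore

$$W([k]\cup\{j\})\to1-\rho_k-G_j,\qquad j\ge a.$$

This gives linear independence, (7) and (8) for $l=a$.

*Step 4: selection step $b$.* For $j\ge b$, the values of $(q_a,q_j)/\epsilon$ at $(x_a,x_b)$ converge to a triangular matrix with determinant $(\gamma_a^\top d_a)(\gamma_j^\top d_b)\ne0$. So for small $\epsilon$, $\mathrm{span}(u_{[a]\cup\{j\}})$ interpolates uniquely at $x_1,\dots,x_b$, and $W([a]\cup\{j\})=1-\rho_b$. This completes (a) for $k+2$.

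The new interpolant of $y$ has the form $I'_j=I_k+(\lambda_jq_a+\mu_jq_j)/\epsilon$, with $\lambda_j$ and $\mu_j$ bounded. The interpolation equation at $x_b$ gives $\mu_j\to1/(\gamma_j^\top d_b)$. Since $\gamma_a^\top d'=0$,

$$\epsilon\,\nabla(I'_j-I_k)(0)^\top d'\to\frac{\Delta_b}L\cdot\frac{\gamma_j^\top d'}{\gamma_j^\top n}.$$

By (9), $d'$ lies in the new cone for small $\epsilon$. This is (b) for $k+2$. Fix such an $\epsilon$.

*Step 5: general position.* Properties (a) and (b) for $k+2$ are open conditions on $(x_a,x_b)$. Take $R\subset[p]\setminus[b]$ with $|R|\le3$. By (c), the members of $\mathrm{span}(q_a,q_b,q_R)$ with zero gradient at $0$ form a space of dimension at most two. This space does not depend on $(x_a,x_b)$.

By (F), after an arbitrarily small perturbation of $(x_a,x_b)$, none of these finitely many spaces has a nonzero member that vanishes at both points. Every combination of the new residuals $q'_j$, $j\in R$, lies in $\mathrm{span}(q_a,q_b,q_R)$ and vanishes at both points. So it has zero gradient only if it is trivial. This is (c) for $k+2$.

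Property (a) at $k=p$ proves the lemma. ∎

*Proof of Theorem 4.* (i) Put $q=b^\top u$. Since $\mathrm E[m^0q]=0$ and $q$ is not identically zero on the support, the maximum of $q/m^0$ over the support is positive. Denote it by $1/\tau_0$. For $0<\tau<\tau_0$, put

$$m=m^0-\tau q,\qquad w=m^0/m>0.$$

Then $\mathrm E[wmu]=\mathrm E[m^0u]=0$. Hence, for $S\supset\mathrm{supp}(b)$, we have $\psi(S)=\tau b_S$ and $V(S)=\mathrm E[m^0m]=\mathrm E[(m^0)^2]$. The value $V(\emptyset)=\mathrm E[w(m^0)^2]$ is continuous in $\tau$. It tends to $\mathrm E[(m^0)^2]$ as $\tau\downarrow0$ and to infinity as $\tau\uparrow\tau_0$. So $\rho(S)$ takes every value in $(0,1)$.

(ii) Use the same construction with $b_j=\pm\theta^j$ and the desired signs. Since $\mathrm E[wmu]=0$, forward selection for the target $m^0$ makes the same choices as for the target $q$.

First use the weight one, and let $\perp$ denote residuals on $u_{[k-1]}$. Then $q^\perp=\pm\theta^k(u_k^\perp+O(\theta))$. The $u_j^\perp$, $j\ge k$, are linearly independent. By the strict Cauchy-Schwarz inequality, $k$ is therefore the unique choice at step $k$ when $\theta$ is small. Fix such a $\theta$. As $\tau\downarrow0$, $w\to1$ uniformly on the support, and these strict comparisons persist.

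(iii) If $p$ is odd, append one more monomial and a value $\rho_{p+1}\in(\rho_p,1)$. Deleting that monomial afterwards does not change the first $p$ steps.

Let $P_0$ be uniform on the vertices $z_0,\dots,z_K$ of a simplex with the origin in its interior. Under $P_0$, the numbers $m^0(z_i)/(K+1)$ are the barycentric coordinates of the origin, so $m^0(z_i)>0$. Each polynomial $u_j$ equals $h_j$ minus its affine interpolant, so it vanishes at every vertex.

For $|R|\le3$, the members of $\mathrm{span}(1,f,h_R)$ with zero value and zero gradient at $z_0$ form a space of dimension $|R|\le K$. By (F), after a small perturbation of $z_1,\dots,z_K$, any three or fewer of the gradients $\nabla u_j(z_0)$ are linearly independent.

Apply Lemma 3 with $z_0$ as the origin, $y=m^0/m^0(z_0)$, and a sufficiently small tolerance. With the resulting $\nu$ and $\pi\in(0,1)$, define

$$P=(1-\pi)P_0+\pi\nu,\qquad w=\frac{d(\nu+\pi P_0)}{dP},$$

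and let $f_t$ have law $P$. The matrix $\mathrm E[g_tg_t^\top]$ is non-singular. Indeed, a member of $\mathrm{span}(1,f,h)$ that vanishes at the vertices lies in $\mathrm{span}(u_{[p]})$, and the $u_j$ are linearly independent in $L^2(\nu)$.

As $\pi\to0$, the polynomials $m^0$ and $u_j$ computed under $P$ converge to those computed under $P_0$, and $w\,dP$ converges to $\nu$. Thus $\rho(S)\to1-W(S)/W(\emptyset)$ for every $S$. Also, $m^0>0$ on the support for small $\pi$, because the points $x_k$ are close to $z_0$. The claim follows from (7) and (8). ∎

## Appendix E. Proof of Theorem 5

The matrices $\sigma_te_tg_t^\top$ form a stationary ergodic martingale difference sequence. By the martingale central limit theorem, their normalized sum converges to a Gaussian matrix with covariance $\mathrm E[\sigma_t^2g_tg_t^\top]\otimes\Omega$. By (4),

$$\sqrt T\,\big(\hat\alpha,\ \hat\alpha-X_S\psi(S),\ X_S\big)\to_d\big(\sqrt{V(\emptyset)}\,\xi_0,\ \sqrt{V(S)}\,\xi,\ U\big).$$

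The limit is jointly Gaussian, and $\xi_0$ and $\xi$ are both $N(0,\Omega)$. The normal equations for $\psi(S)$ make $\xi$ independent of $U$. Also, $\hat M\to_PM$, and $MU$ has full column rank almost surely.

The continuous mapping theorem gives joint convergence of $(\hat\psi(S),\hat\rho(S))$. The limit of $\hat\psi(S)-\psi(S)$ is

$$\sqrt{V(S)}\,(U^\top MU)^{-1}U^\top M\xi,$$

which is symmetric because $(U,\xi)$ and $(U,-\xi)$ have the same law.

Evaluating the second-pass criterion at $\psi(S)$ shows that the limit of $1-\hat\rho(S)$ is at most $(1-\rho(S))\|M\xi\|^2/\|M\xi_0\|^2$. The cross-covariance of $\xi$ and $\xi_0$ is a scalar multiple of $\Omega$, so the pair is exchangeable. Hence $\|M\xi\|\le\|M\xi_0\|$ with probability at least one half. ∎
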